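# RARE CONDITIONS: SHARP ERROR FLOORS FOR DELTA-RULE MEMORY UNDER INDEPENDENT, UNEQUAL VISITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory for test-time adaptation meets some conditions far more often than others. ENGRAM's mean-square guarantee covers $K$ conditions with linearly independent unit keys, a fixed basis, independent uniform visits, and bounded history-dependent disturbances. Suppose instead that a condition may be $R$ times rarer than uniform, and that the key Gram matrix has eigenvalues at least $\lambda$. That proof, like the standard analysis of noisy randomised Kaczmarz, then gives an error floor of order $KR/\lambda$. We determine the true worst case for strictly contracting scalar visit operators, $K\ge4$ and $\lambda\le1/2$, up to constants depending only on the contraction factor. With unit disturbances and write strength $\alpha$, the mean-square error of the memory map has order
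$$\frac K\lambda\min\{K,\log(eR)\}+\alpha\min\Big\{\frac{K^2}{\lambda},\,KR\log\frac e\lambda\Big\}.$$
The mean-square retrieval error of the worst condition has order
$$K\min\{R,1/\lambda\}\,\min\{K,\,1+|\log(R\lambda)|\}.$$
Both are $O(K^2/\lambda)$, however rare a condition becomes. The lower bounds use deterministic disturbances and are realised by ENGRAM's own write rule. The map bound extends to matrix-valued visit operators, with one term multiplied by the memory rank.

## 1 INTRODUCTION

Recurring conditions do not recur equally often. A vehicle may see daylight on most journeys and snow on very few. Between two snowy journeys, a shared memory receives many imperfect writes from other conditions, and each can disturb what it will recall for snow.

ENGRAM (Anonymous, 2027) stores the parameter adjustments of a test-time adaptation method, the *host*, in a linear memory trained by the delta rule. Proposition 4(a) of that paper bounds the limiting mean-square memory error by a multiple of $K/\lambda$ under independent uniform visits. Its disturbances may be biased and may depend on the history, as the errors of an adapting host do. If the smallest visit probability is $1/(KR)$, the same argument gives $KR/\lambda$. This is also the worst-case value of the classical Kaczmarz horizon (Needell, 2010), and it diverges as a condition becomes rarer. Can errors really accumulate without limit between rare visits?

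They cannot in this model. We separate the error into a *drift*, which follows the conditional mean of the disturbances, and a *fluctuation*, which comes from sampling the visits. The squared drift grows with the number of time scales on which the memory relaxes, and there are at most $K$ of these. The fluctuation is large when rare conditions repeatedly sample a drift that changes between their visits. We bound both effects and construct streams that attain the bounds.

**Contributions.** **(1) A sharp floor for the memory map.** For scalar visit operators, the smaller of the two penalties $R$ and $1/\lambda$ is paid only logarithmically, and the floor saturates at $K^2/\lambda$. Slower writing removes one of its two terms and leaves the other intact. For matrix-valued operators the logarithmic bound is unchanged, and the saturation bound gains a factor of the rank. **(2) A sharp floor for retrieval.** For scalar operators, a returning condition pays the smaller penalty in full and the larger only logarithmically. Even for uniform visits, this improves ENGRAM's retrieval bound from $K/\lambda$ to $K\min\{K,\log(e/\lambda)\}$. **(3) Matching examples.** Explicit keys attain both floors for every $K\ge4$, $\lambda\le1/2$, $R\ge1$ and write strength.

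**Related work.** Appendix C compares these results with noisy Kaczmarz theory and path-length bounds, and credits the techniques we use.

## 2 SETTING

**Keys and memory.** Let $k_1,\dots,k_K$ be linearly independent unit keys whose Gram matrix satisfies $G\succeq\lambda I$, with $0<\lambda\le1$. We identify their span with $\mathbb R^K$. The memory has a fixed orthonormal basis $U$ of $r$ adjustment directions and a coefficient map $M_n\in\mathbb R^{r\times K}$. Condition $j$ has a target $c_j^*\in\mathbb R^r$. Define $M^*$ by $M^*k_j=c_j^*$, and let $E_n=M_n-M^*$ be the error after $n$ visits. The initial error $E_0$ is deterministic.

**Visits.** Visit $n$ selects a condition $j_n$ and a visit operator $T_n\in\mathbb R^{r\times r}$, and performs
$$E_{n+1}=E_n+\alpha\big[(T_n-I)E_nk_{j_n}+\xi_n\big]k_{j_n}^\top,\qquad 0<\alpha\le1.\tag{1}$$
The pairs $(j_n,T_n)$ are identically distributed, and each is independent of the past $\mathcal P_n$. We assume
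$$p_j:=\Pr(j_n=j)\ge\frac1{KR},\qquad \|T_n\|_2\le a<1,\qquad \|\xi_n\|\le\nu .$$
The disturbance $\xi_n$ may depend arbitrarily on the past and on the current visit. We call the visit operators *scalar* if every $T_n$ is a multiple of the identity. ENGRAM's Proposition 4(a) is the case $\alpha=1$, $R=1$, with one fixed operator for each condition.

**The implemented write.** Equation (1) also describes ENGRAM's write rule directly. After a batch with key $k$ and completed host adjustment $y$, that rule is
$$M\leftarrow M+\beta(U^\top y-Mk)k^\top .$$
Suppose visits last $S$ batches and the host satisfies $\|U^\top y-c_j^*\|\le\nu$ during condition $j$. Unrolling the $S$ writes gives (1) with
$$T_n=0,\qquad \alpha=1-(1-\beta)^S,\tag{2}$$
where $\xi_n$ is a convex combination of the host's errors during the visit. Conversely, a host that returns $U(c_{j_n}^*+\xi_n)$ produces any prescribed disturbance. Independent, identically distributed visit lengths $S_n\ge1$ are covered by taking $\alpha=1$ and $T_n=(1-\beta)^{S_n}I$.

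**Two errors.** The *map error* is $\mathbb E\|E_n\|_F^2$. The *retrieval error* of condition $j$ is $\mathbb E\|E_nk_j\|^2$. When the targets are the basis coefficients of the reference adjustments, this is the mean square of the retrieval term in ENGRAM's re-entry bound, given that $j$ returns at visit $n$.

## 3 GUARANTEES AND LIMITS UNDER UNEQUAL VISITS

We give the upper bounds first and then show that they are attained. Proofs are in Appendices A and B. Set $\rho=1$ for scalar visit operators and $\rho=r$ otherwise, and define
$$\Phi_{\rm d}=\frac K\lambda\min\{K,\log(eR)\},\qquad \Phi_{\rm f}=\min\Big\{\frac{\rho K^2}{\lambda},\,KR\log\frac e\lambda\Big\},$$
$$\Psi=K\min\{R,1/\lambda\}\,\min\{K,\,1+|\log(R\lambda)|\}.$$
The initial error enters through
$$\varepsilon_n=2\Big(1-\frac{(1-a^2)\alpha\lambda}{KR}\Big)^n\|E_0\|_F^2 .$$

**Theorem 1 (map error).** *Under the assumptions of Section 2, there is a constant $C_a$, depending only on $a$, such that for all $n$,*
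$$\mathbb E\|E_n\|_F^2\le\varepsilon_n+C_a\nu^2(\Phi_{\rm d}+\alpha\Phi_{\rm f}).$$

The product $R\cdot\lambda^{-1}$ in the standard bound is replaced by at most
$$R\log(e/\lambda)+\lambda^{-1}\log(eR).$$
There is also a bound $O(\rho K^2/\lambda)$ that does not involve the frequencies. A rare condition still takes a long time to learn, as $\varepsilon_n$ reflects, but the floor does not keep growing with that time.

**Theorem 2 (retrieval error).** *If, in addition, the visit operators are scalar, then for all $n$ and $j$,*
$$\mathbb E\|E_nk_j\|^2\le\varepsilon_n+C_a\nu^2\Psi.$$

The ENGRAM analysis controls retrieval through $\|E_nk_j\|\le\|E_n\|_F$. Theorem 2 measures what this step loses. Under uniform visits, the retrieval floor is $O(K^2)$ however poorly conditioned the keys are, while the map floor can have order $K/\lambda$.

**Theorem 3 (both floors are attained).** *There is an absolute constant $c>0$ with the following property. Let $K\ge4$, $0<\lambda\le1/2$, $R\ge1$ and $0<\alpha\le1$. For each of the inequalities*
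$$\limsup_{n\to\infty}\mathbb E\|E_n\|_F^2\ge c\nu^2(\Phi_{\rm d}+\alpha\Phi_{\rm f}),\qquad \max_j\limsup_{n\to\infty}\mathbb E\|E_nk_j\|^2\ge c\nu^2\Psi,$$
*some instance of Section 2 with $r=1$ and $T_n=0$ satisfies it from every initial error. Its disturbances are $\xi_n=\xi_{n,j_n}$, for a deterministic table $\xi_{n,j}\in\{-\nu,0,\nu\}$.*

For scalar operators and fixed $a$, the three theorems determine both worst-case floors up to constants. Padding with zero rows gives the examples at every rank. By (2), they occur under ENGRAM's write rule for every write rate and visit length. Since the tables are deterministic, adapting the disturbances to the history gains only a constant factor in the worst case.

Table 1: **Orders of the worst-case floors.** Scalar operators, fixed $a$, $\alpha=\nu=1$, $K\ge4$, $\lambda\le1/2$.

| Regime | Standard bound | Map floor | Retrieval floor |
|---|---|---|---|
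| $R=1$ | $K/\lambda$ | $K/\lambda$ | $K\min\{K,\log(e/\lambda)\}$ |
| $\lambda=1/2$ | $KR$ | $K\min\{K,R\}$ | $K\min\{K,\log(eR)\}$ |
| $R=1/\lambda$ | $K/\lambda^2$ | $(K/\lambda)\min\{K,\log(e/\lambda)\}$ | $K/\lambda$ |
| $R\to\infty$ | unbounded | $K^2/\lambda$ | $K^2/\lambda$ |

## 4 MECHANISMS

Three constructions prove Theorem 3. We describe them here with $\nu=1$ and verify them in Appendix B.

**Why does imbalance cost a logarithm?** Take order $K$ common orthonormal keys and one further key close to a signed average of them. Biasing the common keys with those signs stores a squared error of order $K/\lambda$ in a slowly relaxing direction. Orthogonal sign patterns drive separate directions. If the corresponding frequencies differ by factors of four, these directions can be driven in turn, slowest first, and all remain large at the end. There is room for order $\min\{K,\log(eR)\}$ of them.

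**Can slower writing help?** It cannot remove this drift, because lowering $\alpha$ only stretches the time scales. It does reduce a second effect. A cluster of similar rare keys can sample a changing common error at different times. Each key then stores a different correction, with variance of order $\alpha K/\lambda$. Clusters with different internal separations retain this variance for different durations, which produces the factor $\log(e/\lambda)$ in $\Phi_{\rm f}$.

**How much of the error reaches a returning condition?** We add a rare *probe* key that overlaps several of the driven directions. Writes at the probe oppose its error, which limits the useful overlaps. The construction uses the relaxation times between $K/(\alpha\lambda)$ and $KR/\alpha$. Counting these scales gives the factor $1+|\log(R\lambda)|$.

## 5 CONCLUSION

ENGRAM's map bound has the right order in $K$ and $\lambda$ for uniform visits. Its direct extension to unequal visits, and its consequence for retrieval, can both be loose by unbounded factors. For scalar visit operators, $K\ge4$ and $\lambda\le1/2$, our replacements can be improved only in their constants.

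**Limitations.** We assume a fixed basis, stationary independent keys, independent visits and bounded disturbances. We do not prove that a particular host meets the disturbance bound, and parameter error need not determine prediction error. The dependence on $a$ is not optimised. For matrix-valued operators, we leave open whether the factor $r$ is necessary and whether Theorem 2 holds unchanged.

## A PROOFS OF THE UPPER BOUNDS

In this appendix, constants and the symbol $\lesssim$ depend only on $a$. Elements of $\mathbb R^{r\times K}$ carry the Frobenius norm. Linear operators on that space carry the induced norm.

### A.1 ENERGY ESTIMATES AND DECOMPOSITION

Put $q_j=\alpha p_j$ and $q=\alpha/(KR)$, so that $q_j\ge q$. Define
$$N_nX=\alpha(I-T_n)Xk_{j_n}k_{j_n}^\top,\qquad D=\mathbb EN_n,\qquad B=I-D,\qquad HX=X\sum_jq_jk_jk_j^\top .$$
With $\bar T_j=\mathbb E[T_n\mid j_n=j]$, we have $DX=\sum_jq_j(I-\bar T_j)Xk_jk_j^\top$. Write $\|X\|_H^2=\sum_jq_j\|Xk_j\|^2$. Then $\lambda qI\preceq H\preceq I$, and
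$$\langle DX,X\rangle\ge(1-a)\|X\|_H^2,\qquad |\langle DX,Y\rangle|\le2\|X\|_H\|Y\|_H .\tag{3}$$

The operator $I-N_n$ changes only the component of $X$ along the visited key. It replaces the read $g=Xk_{j_n}$ by $(1-\alpha)g+\alpha T_ng$. Convexity gives
$$\mathbb E\|(I-N_n)X\|^2\le\|X\|^2-(1-a^2)\|X\|_H^2,\qquad \mathbb E\|N_nX\|^2\le4\|X\|_H^2 .\tag{4}$$
By Jensen's inequality, the first bound also holds for $\|BX\|^2$. Hence
$$\sum_{\tau\ge0}\|B^\tau X\|_H^2\lesssim\|X\|^2,\qquad \|B\|\le e^{-c\lambda q}.\tag{5}$$
Taking adjoints replaces $T_n$ by $T_n^\top$. Thus (3)–(5), and Lemma 1 below, also hold for the adjoint operators.

For a given disturbance process, the solution of (1) is the sum of an undisturbed solution started at $E_0$ and a disturbed solution started at zero. By (4), the former has mean square at most $\varepsilon_n/2$. It therefore suffices to treat $E_0=0$ and $\nu=1$. We extend all state and input sequences by zero to negative times.

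Define the drift $m_n$ and the fluctuation $F_n$ by
$$m_0=0,\qquad m_{n+1}=Bm_n+u_n,\qquad u_n=\mathbb E[\alpha\xi_nk_{j_n}^\top\mid\mathcal P_n],\qquad F_n=E_n-m_n .$$
Here $u_n=\sum_jq_j\bar\xi_{n,j}k_j^\top$ with $\|\bar\xi_{n,j}\|\le1$. Since the keys are independent, we can define $b_n$ by $b_nk_j=(I-\bar T_j)^{-1}\bar\xi_{n,j}$. This gives two ways to bound the input:
$$|\langle u_n,Y\rangle|\le\sqrt\alpha\,\|Y\|_H,\qquad\text{and}\qquad u_n=Db_n\ \text{ with }\ \|b_n\|^2\lesssim K/\lambda .\tag{6}$$

We use two elementary summation facts. If $x_\tau\ge0$ satisfies $\sum_{\tau<W}x_\tau\le J+\sigma W$ for every $W$, and $\varphi\ge0$ is nonincreasing, summation by parts gives
$$\sum_\tau\varphi(\tau)x_\tau\le J\varphi(0)+\sigma\sum_\tau\varphi(\tau).\tag{7}$$
For $t\ge1$ and $0<\delta t\le1$, splitting the sum at $1/\delta$ gives
$$\sum_{\tau\ge t}\frac{e^{-c\delta\tau}}{\tau+1}\lesssim\log\frac e{\delta t}.\tag{8}$$

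### A.2 THE AVERAGED VISIT

**Lemma 1 (smoothing and path length).** *For every $X$ and every finitely supported sequence $(X_i)$:*

*(a) $\|DB^\tau\|\lesssim(\tau+1)^{-1}$, $\ \|H^{1/2}B^\tau\|\lesssim(\tau+1)^{-1/2}$, and $\|H^{1/2}DB^\tau\|\lesssim(\tau+1)^{-3/2}$.*

*(b) $\sum_\tau(\tau+1)\|DB^\tau X\|^2\lesssim\|X\|^2$.*

*(c) $\sum_n\big\|\sum_{\tau\ge0}DB^\tau X_{n-\tau}\big\|^2\lesssim\sum_i\|X_i\|^2$.*

*(d) $\sum_\tau\|DB^\tau X\|\lesssim\sqrt K\,\|X\|$.*

*Proof.* We use the complete form of the theorem of Crouzeix & Palencia (2017). For an operator $B$ on a complex Hilbert space and any matrix $P$ of polynomials, the block operator $P(B)$ satisfies
$$\|P(B)\|\le(1+\sqrt2)\sup\{\|P(z)\|:\ z=\langle BX,X\rangle,\ \|X\|=1\}.$$

Complexify our space. For unit $X$, put $\theta=\|X\|_H^2\in(0,1]$. Then $z=\langle BX,X\rangle$ lies within $a\theta$ of $1-\theta$. Consequently $|z|<1$ and $|1-z|\le\gamma(1-|z|)$, where $\gamma=(1+a)/(1-a)$. It follows that
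$$|(1-z)z^\tau|\le\frac\gamma{\tau+1},\qquad \sum_\tau(\tau+1)|(1-z)z^\tau|^2\le\gamma^2,\qquad \sum_\tau|(1-z)z^\tau|\le\gamma .$$
Apply the theorem to the scalar $(1-z)z^\tau$, to finite columns with entries $\sqrt{\tau+1}\,(1-z)z^\tau$, and to finite lower triangular Toeplitz matrices with entries $(1-z)z^{n-i}$. This proves the first part of (a), then (b), then (c).

The second part of (a) follows from $(1-a)\|B^\tau X\|_H^2\le\langle DB^\tau X,B^\tau X\rangle$. The third follows from the first two by splitting the power in half.

For (d), let $\mu_1,\dots,\mu_K$ be the eigenvalues of $\sum_jq_jk_jk_j^\top$. These are the only eigenvalues of $H$, whatever the rank $r$. For unit $X$, write $Y=B^\tau X=Y_-+Y_+$ by splitting the spectrum of $H$ at $1/(\tau+1)$. Let $\mu_-$ be the largest eigenvalue at most this threshold and $\mu_+$ the smallest above it. Omit the corresponding term if either does not exist. Then $\|Y_-\|_H\le\sqrt{\mu_-}$, and (3) and (a) give
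$$(1-a)\|Y_+\|_H^2\le\langle DY,Y_+\rangle-\langle DY_-,Y_+\rangle\lesssim\Big(\frac1{(\tau+1)\sqrt{\mu_+}}+\sqrt{\mu_-}\Big)\|Y_+\|_H .$$
Therefore
$$\|H^{1/2}B^\tau\|^2\lesssim g(\tau):=\sum_{i=1}^K\min\Big\{\mu_i,\frac1{\mu_i(\tau+1)^2}\Big\},\qquad \sum_\tau g(\tau)\le2K .$$

The same bound holds for $B^*$, so (3) yields $\|DB^{2\tau}\|\lesssim g(\tau)$. Since $\|DB^\tau\|$ is nonincreasing, $\sum_\tau\|DB^\tau\|\lesssim K$. With (a), this gives $\sum_\tau(\tau+1)\|DB^\tau\|^2\lesssim K$.

Finally, $DB^\tau=\sum_{s\ge\tau}D^2B^s$, so
$$\sum_\tau\|DB^\tau X\|\le\sum_s(s+1)\|D^2B^sX\|\le4\sum_\tau(\tau+1)\|DB^\tau\|\,\|DB^\tau X\| .$$
Cauchy–Schwarz and (b) finish the proof. □

### A.3 THE DRIFT

**Lemma 2 (pathwise drift bounds).** *Almost surely, for all $n$, all $j$, and every interval $\mathcal I$ of $W\ge1$ consecutive times:*

*(a) $\|m_n\|^2\lesssim\Phi_{\rm d}$.*

*(b) $\sum_{n\in\mathcal I}\|m_n\|_H^2\lesssim\Phi_{\rm d}+\alpha W$.*

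*(c) $\sum_{n\in\mathcal I}\|m_nk_j\|^2\lesssim(K/\lambda)(W+1/q_j)$.*

*(d) For scalar visit operators, $\|m_nk_j\|^2\lesssim\Psi$.*

*Proof.* Put $t_1=K/(\alpha\lambda)$ and $t_2=1/q=KR/\alpha$. For unit $Y$,
$$\langle m_n,Y\rangle=\sum_{\tau\ge0}\langle u_{n-1-\tau},B^{*\tau}Y\rangle .\tag{9}$$

(a) The second bound in (6) and Lemma 1(d) give $\|m_n\|^2\lesssim K^2/\lambda$.

For the logarithmic bound, split (9) at $t_1$. By the first bound in (6), Cauchy–Schwarz and (5), the lags $\tau<t_1$ contribute $\lesssim\sqrt{\alpha t_1}=\sqrt{K/\lambda}$. The remaining lags contribute at most a constant times
$$\sqrt{\frac K\lambda}\sum_{\tau\ge t_1}e^{-c\lambda q\tau/2}\|D^*B^{*\lfloor\tau/2\rfloor}Y\|\lesssim\sqrt{\frac K\lambda}\Big(\sum_{\tau\ge t_1}\frac{e^{-c\lambda q\tau}}{\tau+1}\Big)^{1/2},$$
using Lemma 1(b). Since $\lambda qt_1=1/R$, (8) bounds the last sum by a multiple of $\log(eR)$.

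(b) The matrix $m_{n+1}$ is the conditional mean of the result of applying (1) to $m_n$. That update replaces a read $g$ by a vector of squared norm at most
$$(1-\alpha)\|g\|^2+\alpha(a\|g\|+1)^2\le\|g\|^2-c\alpha\|g\|^2+C\alpha .$$
Jensen's inequality gives $\|m_{n+1}\|^2\le\|m_n\|^2-c\|m_n\|_H^2+C\alpha$. Sum over $\mathcal I$ and use (a).

(c) Write $\mathcal I=[n_0,n_0+W)$ and $m_n=\sum_\tau DB^\tau b_{n-1-\tau}$. At most $2W$ relevant inputs $b_i$ have $i\ge n_0-W$. By Lemma 1(c), their contribution has squared norm summing to $\lesssim WK/\lambda$ over $\mathcal I$.

Every older input has lag at least $W$. By Lemma 1(a), their total contribution at each time has $H$-norm $\lesssim\sqrt{K/(\lambda W)}$. Its squared read at $k_j$ is therefore $\lesssim K/(\lambda Wq_j)$. Summing over $\mathcal I$ proves (c).

(d) Now $D$ is self-adjoint and $(1-a)H\preceq D\preceq2H$. Take $Y=zk_j^\top$ with $\|z\|=1$. Since $|\langle X,Y\rangle|\le\|X\|_H/\sqrt q$ for every $X$, we can write $Y=D^{1/2}Y'$ with $\|Y'\|\lesssim\sqrt{t_2}$.

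By (6) and Lemma 1(a), the term at lag $\tau$ in (9) is bounded, up to a constant, by each of
$$\sqrt\alpha\,\|B^\tau Y\|_H,\qquad \sqrt{\alpha t_1}\,\|DB^\tau Y\|,\qquad \sqrt\alpha\,\|DB^\tau Y'\|,\qquad \sqrt{\alpha t_1t_2}\,(\tau+1)^{-3/2}.$$
Let $t_-=\min\{t_1,t_2\}$ and $t_+=\max\{t_1,t_2\}$. Use the first bound for $\tau<t_-$ and the fourth for $\tau\ge t_+$. Each range contributes $\lesssim\sqrt{\alpha t_-}$.

In the middle range, use the second bound if $t_-=t_1$ and the third otherwise. Lemma 1(d), or Cauchy–Schwarz with Lemma 1(b), bounds this contribution by a multiple of
$$\sqrt{\alpha t_-\min\{K,\,1+\log(t_+/t_-)\}}=\sqrt\Psi .\qquad□$$

### A.4 FLUCTUATION BOUNDS FROM A TRACE INEQUALITY

Put $V_n=\alpha\xi_nk_{j_n}^\top-N_nm_n$. Then
$$F_{n+1}=BF_n+Z_n,\qquad Z_n=(D-N_n)F_n+V_n-\mathbb E[V_n\mid\mathcal P_n],\tag{10}$$
and $Z_n$ is a martingale difference. The matrix $V_n$ has the form $zk_{j_n}^\top$ with $\|z\|\le\alpha(1+2\|m_nk_{j_n}\|)$.

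Let $\eta=(1-a^2)/8$. For positive semidefinite operators $Q$, define
$$\mathcal M(Q)=B^*QB+(1+\eta)\,\mathbb E[(N_n-D)^*Q(N_n-D)].$$
Young's inequality, applied to the two centred terms of $Z_n$, gives
$$\mathbb E\langle QF_{n+1},F_{n+1}\rangle\le\mathbb E\langle\mathcal M(Q)F_n,F_n\rangle+(1+1/\eta)\,\mathbb E\langle QV_n,V_n\rangle .\tag{11}$$
By (4),
$$\mathcal M(I)=\mathbb E[(I-N_n)^*(I-N_n)]+\eta\,\mathbb E[(N_n-D)^*(N_n-D)]\preceq I-4\eta H.\tag{12}$$
The same calculation with adjoints shows that
$$\operatorname{tr}\mathcal M(Q)\le\operatorname{tr}Q-4\eta\operatorname{tr}(QH).\tag{13}$$

Let $Q_\tau=\mathcal M^\tau(Q_0)$. Denote by $Q_\tau^{[j]}$ the $r\times r$ matrix of the form $z\mapsto\langle Q_\tau(zk_j^\top),zk_j^\top\rangle$, and put $d_j(\tau)=q_j\|Q_\tau^{[j]}\|_2$. Iterating (11) gives
$$\mathbb E\langle Q_0F_n,F_n\rangle\lesssim\alpha\sum_{j,\tau}d_j(\tau)\,\mathbb E\big(1+\|m_{n-1-\tau}k_j\|^2\big).\tag{14}$$

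Since $\operatorname{tr}(Q_\tau H)=\sum_jq_j\operatorname{tr}Q_\tau^{[j]}$, telescoping (13) yields $\sum_{j,\tau}d_j(\tau)\lesssim\operatorname{tr}Q_0$. We use only operators $Q_0$ given by right multiplication by a matrix. For scalar visit operators, every $Q_\tau$ then has this form. Each $Q_\tau^{[j]}$ is a multiple of the identity, which saves a factor $r$. In both cases,
$$\sum_{j,\tau}d_j(\tau)\lesssim\frac\rho r\operatorname{tr}Q_0 .\tag{15}$$

*Proof of Theorem 2.* Take $Q_0X=Xk_ik_i^\top$, which has trace $r$. Equations (14) and (15) and Lemma 2(d) give $\mathbb E\|F_nk_i\|^2\lesssim\alpha\Psi$. Adding the drift and using Lemma 2(d) again proves the theorem. □

Next take $Q_0=I$, which has trace $rK$. The map $\mathcal M$ preserves order, so (12) shows that $d_j$ is nonincreasing, with $d_j(0)=q_j$. Apply (7) to (14), using Lemma 2(c):
$$\mathbb E\|F_n\|^2\lesssim\frac{\alpha K}\lambda\sum_j\Big(1+\sum_\tau d_j(\tau)\Big)\lesssim\frac{\alpha\rho K^2}\lambda .\tag{16}$$

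### A.5 THE LOGARITHMIC FLUCTUATION BOUND

*Proof of Theorem 1.* In view of Lemma 2(a) and (16), it remains to prove
$$\mathbb E\|F_n\|^2\lesssim\alpha\Phi_{\rm d}+\alpha KR\log(e/\lambda).\tag{17}$$

Write $f_n=\mathbb E\|F_n\|^2$, $e_n=\mathbb E\|F_n\|_H^2$ and $v_n=\mathbb E\|V_n\|^2$. The supremum $f_*=\sup_nf_n$ is finite by (16). Put $J=f_*+\alpha\Phi_{\rm d}$. Equations (11) and (12) give
$$f_{n+1}\le f_n-4\eta e_n+Cv_n .\tag{18}$$
Also $v_n\lesssim\alpha^2+\alpha\mathbb E\|m_n\|_H^2$. By Lemma 2(b) and (18), every interval of $W$ times satisfies
$$\sum v_n\lesssim\alpha\Phi_{\rm d}+\alpha^2W,\qquad \sum(e_n+v_n)\lesssim J+\alpha^2W .\tag{19}$$

We bound $B^WF_i$ and $F_i-B^WF_i$ separately. By duality, Lemma 1(a) and (5), after splitting the power in half,
$$\|B^\tau(zk_j^\top)\|^2\le\frac{\|z\|^2}q\|H^{1/2}B^{*\tau}\|^2\lesssim\varphi(\tau)\|z\|^2,\qquad \varphi(\tau)=\frac{e^{-c\lambda q\tau}}{q(\tau+1)} .$$
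The increment $Z_n$ is the conditionally centred version of $V_n-N_nF_n$, which has the form $zk_{j_n}^\top$. Thus $\mathbb E\|B^\tau Z_n\|^2\lesssim\varphi(\tau)(e_n+v_n)$.

For an integer $W\ge1/q$, orthogonality of martingale differences and (7), (8) and (19) give
$$\mathbb E\|B^WF_i\|^2=\sum_{\tau\ge0}\mathbb E\|B^{W+\tau}Z_{i-1-\tau}\|^2\lesssim\frac J{qW}+\frac{\alpha^2}q\log\frac e\lambda .$$
For the other part, (3) and (5) give
$$\langle X-B^WX,Y\rangle=\sum_{\tau<W}\langle DX,B^{*\tau}Y\rangle\lesssim\sqrt W\,\|X\|_H\|Y\| .$$
Together, these bounds imply
$$f_i\lesssim\frac J{qW}+\frac{\alpha^2}q\log\frac e\lambda+We_i .\tag{20}$$

Fix an integer $L\ge1$ and take $W=\lceil L/q\rceil$. By (19), one of the $LW$ times ending at $n$, say $i$, has $e_i\lesssim J/(LW)+\alpha^2$. By (18) and (19), $f_n\le f_i+C(\alpha\Phi_{\rm d}+\alpha^2LW)$. Substitute (20) and take the supremum over $n$:
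$$f_*\le C'\Big(\frac{f_*}L+\alpha\Phi_{\rm d}+L^2\frac{\alpha^2}q\log\frac e\lambda\Big).$$
The constant $C'$ does not depend on $L$. Choose $L=\lceil2C'\rceil$ and absorb the first term. Since $\alpha^2/q=\alpha KR$, this proves (17). □

## B PROOF OF THE LOWER BOUNDS

All constants in this appendix are absolute. Set $r=1$, $T_n=0$ and $\nu=1$, and write the error as a column vector $x_n$. For a deterministic disturbance table, its mean obeys
$$m_{n+1}=(I-\alpha A)m_n+\alpha\sum_jp_j\xi_{n,j}k_j,\qquad A=\sum_jp_jk_jk_j^\top .\tag{21}$$

It suffices to produce the claimed error at one finite time, starting from zero. The finite table can then be repeated after undisturbed intervals of increasing length. By (4), the mean-square error at the start of a repetition tends to zero, and its later effect is no larger. This gives the limits superior from any initial error.

Let $w$ be the largest power of two with $2w+2\le K$, so that $w\ge K/8$. Let $e_1,\dots,e_w$ be orthonormal. The Sylvester–Hadamard matrix gives another orthonormal basis $h_1,\dots,h_w$ of their span, with $\langle h_l,e_i\rangle=\pm w^{-1/2}$.

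Each construction has $w$ *driving* keys and some *special* keys, whose specified probabilities are at most $1/K$. We fill the collection to $K$ keys with new orthonormal vectors. Driving and filler keys share the remaining probability equally, so each has probability $p_0\ge1/K$.

*Pattern $l$* gives the $i$th driving key the disturbance $\sqrt w\langle h_l,e_i\rangle=\pm1$ and gives all other keys zero. Disturbances vanish when no pattern is specified. For a terminal time $n$, step $i$ has *lag* $n-1-i$. We use the inequality $1-t\ge4^{-t}$ for $0\le t\le1/2$.

### B.1 DRIFT ON SEPARATED TIME SCALES

Take $e_1,\dots,e_w$ as driving keys. For $l=1,\dots,L$, where $L\le w$, add the special key
$$k_l=c_lh_l+s_lf_l,\qquad c_l=1-\lambda_l,\qquad s_l^2=1-c_l^2 ,$$
with probability $p_l$. The $f_l$ are new orthonormal vectors, and $0<\lambda_l\le3/4$. The Gram eigenvalues of this collection are $1\pm c_l$ and $1$. Put $\theta_l=p_l\lambda_l$.

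**Lemma 3 (simultaneous drift).** *Suppose any two of the $\theta_l$ differ by a factor of at least four. Then $A$ has unit eigenvectors $v_l\in\operatorname{span}(h_l,f_l)$ with eigenvalues $\mu_l\in[\theta_l,2\theta_l]$, and a deterministic table of length $n\le4/(\alpha\min_l\theta_l)$ gives*
$$\langle m_n,v_l\rangle\gtrsim\sqrt{w/\lambda_l}\qquad\text{for every }l .$$

*Proof.* The plane spanned by $h_l$ and $f_l$ is invariant under $A$, which acts there as $p_0h_lh_l^\top+p_lk_lk_l^\top$. Its larger eigenvalue is at least $p_0$. Its smaller eigenvalue satisfies
$$p_l\lambda_l\le\mu_l\le p_ls_l^2\le\min\{2\theta_l,1/2\}.$$
The lower bound uses $p_0\ge p_l$, and the upper bound tests on $f_l$. Let $v_l$ be a unit eigenvector for $\mu_l$.

Pattern $l$ supplies the input $\alpha p_0\sqrt w\,h_l=\alpha Ab_l$ in (21), where $b_l=\sqrt w\,(h_l-c_lf_l/s_l)$. We have $\|b_l\|^2=w/s_l^2$ and $\langle Ab_l,b_l\rangle=p_0w$. The squared component of $b_l$ along the other eigenvector is therefore at most $w$. After choosing the sign of $v_l$,
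$$\langle b_l,v_l\rangle\ge\sqrt w\,c_l/s_l\ge\sqrt{w/(32\lambda_l)} .$$

Put $\tau_l=\lceil1/(\alpha\theta_l)\rceil$ and $n=2\max_l\tau_l$. Apply pattern $l$ at the lags in $[\tau_l,2\tau_l)$. These intervals are disjoint, and the other patterns do not affect plane $l$. Hence
$$\langle m_n,v_l\rangle=(z-z^2)\langle b_l,v_l\rangle,\qquad z=(1-\alpha\mu_l)^{\tau_l}.$$
Since $1\le\alpha\mu_l\tau_l\le4$, we have $4^{-4}\le z\le e^{-1}$, which proves the claim. □

Choose $\lambda_l=\lambda$, $p_l=4^{1-l}/K$ and $L=\min\{w,1+\lfloor\log_4R\rfloor\}$. This instance is admissible, and
$$\mathbb E\|x_n\|^2\ge\|m_n\|^2\gtrsim Lw/\lambda\gtrsim\Phi_{\rm d}.\tag{22}$$

### B.2 VARIANCE STORED BY RARE CLUSTERS

If $K<6$, then $\Phi_{\rm f}\lesssim K/\lambda\le\Phi_{\rm d}$. If $R\lambda<2$, then $\Phi_{\rm f}\lesssim\Phi_{\rm d}$, because $t/\log(et)$ is increasing for $t\ge1$. In these cases (22) proves the map bound in Theorem 3. Assume now that $K\ge6$, so $w\ge2$, and that $R\lambda\ge2$.

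**Keys.** Let $\Pi$ project onto $h_1,\dots,h_{w/2}$. On $\mathbb R^w$, define
$$G_0=2\lambda\Pi+(2-2\lambda)(I-\Pi).$$
This matrix has unit diagonal and satisfies $G_0\succeq2\lambda I$. The driving keys are the columns of $G_0^{1/2}$. Set
$$M=\min\{\lfloor R\lambda\rfloor,w\},\qquad L=\min\Big\{\Big\lfloor\frac wM\Big\rfloor,\,1+\Big\lfloor\log_4\frac1{2\lambda}\Big\rfloor\Big\},\qquad \sigma_l^2=4^{l-1}\lambda .$$
Then $M\ge2$, $L\le w/2$ and $\lambda\le\sigma_l^2\le1/2$. Using new orthonormal vectors $g_l$ and $f_{l,j}$, add the special keys
$$k_{l,j}=\tfrac12h_l+\sqrt{\tfrac34-\sigma_l^2}\;g_l+\sigma_lf_{l,j}\qquad(l\le L,\ j\le M).$$
Each has probability $p=\lambda/(KM)\ge1/(KR)$. There are at most $K/2$ special keys, so $p_0\le2/K$.

To check conditioning, take coefficients $y$ on the driving keys and $z_{l,j}$ on the special keys, and put $Z_l=\sum_jz_{l,j}$. The inequality $\|u+v\|^2\ge\|u\|^2/2-\|v\|^2$ bounds the squared norm of the combination below by
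$$\lambda\|y\|^2+\sum_l\big(\tfrac12-\sigma_l^2\big)Z_l^2+\sum_{l,j}\sigma_l^2z_{l,j}^2 .$$
Thus $G\succeq\lambda I$.

**Response to one block.** The span of $h_l,g_l,f_{l,1},\dots,f_{l,M}$ is invariant under $A$. On it, $\|A\|\le2\lambda p_0+Mp\le5\lambda/K$. Put $\Delta=\lceil K/(20\alpha\lambda)\rceil$. For $0\le\tau<\Delta$,
$$\langle(I-\alpha A)^\tau h_l,k_{l,j}\rangle\ge\tfrac12-5\alpha\lambda\tau/K\ge\tfrac14 .$$
Pattern $l$ supplies the input $\alpha p_0\sqrt{2\lambda w}\,h_l$. After $t\le\Delta$ steps from zero, the mean read at $k_{l,j}$ is therefore at least $\alpha tp_0\sqrt{2\lambda w}/4$. Its square, averaged over $t=1,\dots,\Delta$, is $\gtrsim w/\lambda$.

**Disturbances.** Put $\delta_l=\alpha p\sigma_l^2$. Since $1/\delta_l\ge\Delta$, we can choose a multiple $\tau_l$ of $\Delta$ in $[1/\delta_l,2/\delta_l]$. Let $n=2\max_l\tau_l$. The lag intervals $[\tau_l,2\tau_l)$ are disjoint. Divide interval $l$ into blocks of length $\Delta$. On each block, apply pattern $l$ multiplied by an independent uniform sign, chosen independently of the visits.

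Given the signs, the mean $m_i$ is linear in them. Its mean-square read over the signs is thus at least the squared coefficient of the current block's sign. The block response gives
$$\mathbb E_{\rm signs}\sum_{\tau<2\tau_l}\sum_{j=1}^M\langle m_{n-1-\tau},k_{l,j}\rangle^2\gtrsim\tau_lMw/\lambda .\tag{23}$$

**Stored variance.** Fix the signs. Let $P_l$ project onto $\{\sum_jz_jf_{l,j}:\sum_jz_j=0\}$. On this space $\alpha A=\delta_lI$, and the input in (21) has no component in it. Thus $P_lx_{i+1}$ equals $(1-\delta_l)P_lx_i$ plus a martingale difference.

The increment of $P_lx_i$ is $-\alpha\langle x_i,k_{l,j}\rangle P_lk_{l,j}$ when key $(l,j)$ is drawn, and is zero outside cluster $l$. That cluster has probability $Mp\le1/2$. By Cauchy–Schwarz, the conditional variance of the increment is at least half its conditional second moment. Also $\|P_lk_{l,j}\|^2=\sigma_l^2(1-1/M)\ge\sigma_l^2/2$. Orthogonality of martingale differences and Jensen's inequality give
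$$\mathbb E\|P_lx_n\|^2\ge\frac{\alpha\delta_l}4\sum_{\tau<n}(1-\delta_l)^{2\tau}\sum_{j=1}^M\langle m_{n-1-\tau},k_{l,j}\rangle^2 .$$

For $\tau<2\tau_l$, the weight $(1-\delta_l)^{2\tau}$ is at least $4^{-8}$. Average over the signs, apply (23), and sum over the mutually orthogonal projections $P_l$. Some deterministic choice of signs then satisfies
$$\mathbb E\|x_n\|^2\gtrsim\frac{\alpha LMw}\lambda\gtrsim\frac{\alpha K}\lambda\min\Big\{K,R\lambda\log\frac e\lambda\Big\}=\alpha\Phi_{\rm f}.$$
The worse of this instance and the instance in (22) proves the map bound in Theorem 3.

### B.3 RETRIEVAL AT A RARE PROBE

Use the keys of Lemma 3, with every $\lambda_l\ge3\lambda/2$. Since $w+L+2\le K$, there is room for a filler key $e_0$ and a further special key
$$k=\gamma_0e_0+\sum_{l=1}^L\gamma_lv_l+s\,e_*,\qquad \gamma_0^2+\sum_l\gamma_l^2+s^2=1 .$$
Here $e_*$ is a new orthonormal direction and all coefficients are nonnegative. This probe has probability $p=1/(KR)$.

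**Conditioning.** Let $z$ be the coefficient vector of $k-se_*$ in the other keys. The orthogonal plane decomposition gives $\|z\|^2\le\gamma_0^2+\sum_l\gamma_l^2/\lambda_l$. A combination with coefficient $t$ on the probe and coefficients $y$ on the other keys has squared norm at least
$$\tfrac32\lambda\|y+tz\|^2+s^2t^2\ge\lambda\|y\|^2+(s^2-3\lambda\|z\|^2)t^2 .$$
Hence $G\succeq\lambda I$ whenever
$$s^2\ge\lambda\Big(1+3\gamma_0^2+3\sum_l\gamma_l^2/\lambda_l\Big).\tag{24}$$

**Effect of probe writes.** Let $A_0=A-pkk^\top$, and let $m^0$ solve (21) with $A_0$ in place of $A$. The proof of Lemma 3 applies to $A_0$, and the $v_l$ above are its eigenvectors. With the table from that lemma,
$$\langle m_n^0,k\rangle\gtrsim\sum_l\gamma_l\sqrt{w/\lambda_l}.$$
Subtracting the two recursions gives
$$\langle m_n^0,k\rangle=\langle m_n,k\rangle+\sum_{\tau<n}\kappa_\tau\langle m_{n-1-\tau},k\rangle,\qquad \kappa_\tau=\alpha p\,\langle(I-\alpha A_0)^\tau k,k\rangle\ge0 .$$
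With $\kappa=\sum_{\tau<n}\kappa_\tau$, it follows that
$$\max_{t\le n}|\langle m_t,k\rangle|\gtrsim\frac1{1+\kappa}\sum_l\gamma_l\sqrt{w/\lambda_l}.\tag{25}$$

**The case $R\lambda\ge1/16$.** Take $L=\min\{w,1+\lfloor\log_4\max\{1,R\lambda\}\rfloor\}$ and
$$\lambda_l=\tfrac32\lambda,\qquad p_l=\frac{4^{1-l}}K,\qquad \gamma_l^2=\frac1{16L},\qquad \gamma_0=0,\qquad s^2=\frac{15}{16}.$$
Every probability is at least $1/(KR)$. The right side of (24) is $\lambda+1/8\le s^2$. Moreover, $\kappa\le\alpha pn\le4p/\theta_L\le43$. The square of the right side of (25) is $\gtrsim Lw/\lambda\gtrsim\Psi$.

**The case $R\lambda<1/16$.** Take $L=\min\{w,1+\lfloor\log_4(1/(3R\lambda))\rfloor\}$ and
$$\lambda_l=\tfrac32\,4^{l-1}\lambda,\qquad p_l=\frac1K,\qquad \gamma_l^2=\frac{R\lambda_l}L,\qquad s^2=7R\lambda .$$
Then $\lambda_l\le1/(2R)$, so $\sum_l\gamma_l^2\le1/2$. Also $s^2<1/2$, so some $\gamma_0\in[0,1]$ normalises the probe. The right side of (24) is at most $\lambda(4+3R)\le s^2$. Summing the geometric series along each eigenvector of $A_0$ gives
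$$\kappa\le p\Big(\frac{\gamma_0^2}{p_0}+\sum_l\frac{\gamma_l^2}{\theta_l}\Big)+\alpha pns^2\le2+\frac{4ps^2}{\theta_1}\le21 .$$
The square of the right side of (25) is $\gtrsim RLw\gtrsim\Psi$.

In both cases, Jensen's inequality gives a deterministic time $t$ with $\mathbb E\langle x_t,k\rangle^2\gtrsim\Psi$. This completes the proof of Theorem 3. □

## C RELATED WORK

**Noisy randomised projections.** With $r=1$ and $T_n=0$, Equation (1) is the relaxed randomised Kaczmarz method (Strohmer & Vershynin, 2009). For unrelaxed steps, the analysis of Needell (2010) gives the squared horizon $\nu^2/\lambda_{\min}(\sum_jp_jk_jk_j^\top)$. In our class this can equal $\nu^2KR/\lambda$, for example when two rarest keys have overlap $1-\lambda$ and all other pairs are orthogonal. Needell et al. (2016) study weighted sampling, and Coria et al. (2024) bound the horizon of a quantile variant under time-varying noise. Shvaiko & Rebrova (2026) reduce the horizon using repeated observations with fresh, centred noise.

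ENGRAM's model combines independent keys with biased, changing disturbances. Change over time is essential to our lower bounds. With one constant disturbance for each key and $T_n=0$, the equations are consistent, so the map floor is at most $\nu^2K/\lambda$ at all frequencies. To our knowledge, the joint dependence on imbalance and conditioning in Theorems 1–3 has not been determined before.

**Other schedules.** Meshulam (1996) and Bauschke & Tung (2025) prove boundedness of relaxed projections in arbitrary order. Güntürk & Thao (2019) prove summability of displacements for regular families of subspaces. These results cover every schedule and so do not describe the effect of visit frequencies. Yu & Diakonikolas (2026) give tight convergence bounds for the cyclic order.

**Techniques.** Replacing a random update by its mean and analysing the remainder is a standard device (Aguech et al., 2000; Bach & Moulines, 2013). Lemma 1(a)–(c) are estimates of a known type for Ritt operators (Le Merdy, 2014), obtained here from Crouzeix & Palencia (2017).

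The closest antecedent of our drift term is the work of Gupta et al. (2021). They show that the worst relative path length of gradient descent on a quadratic has order $\min\{\sqrt d,\sqrt{\log\kappa}\}$, in dimension $d$ and at condition number $\kappa$. Their lower bound uses geometrically separated eigenvalues, an idea we borrow. Lemma 1(d) is a version of the dimension bound for our non-self-adjoint operators, with $K$ in place of the dimension $rK$. Tamizholi et al. (2026) also build lower bounds from orthogonal planes assigned to different times. Our additions are the fluctuation bounds under adapted disturbances, the retrieval bound, and the unit-key constructions that match them throughout the stated parameter range.
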